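\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Stochastic Block-coordinate Methods for Nonconvex Composite Minimization with Moving Hessian Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies stochastic block-coordinate methods for minimizing the sum of a twice continuously differentiable function and a separable convex function on \(\R^n\). We assume only that, at each point, the Hessian has at most \(m\) eigenvalues above \(\ell\) and none below \(-\rho\). The \(m\) outliers may be unbounded and their eigenvectors may turn arbitrarily fast, so neither the gradient nor the Hessian need be Lipschitz continuous. We present a method that approximately solves convex subproblems on random blocks of size \(s\geq Cm^2\log^2n\) and learns its sampling probabilities from coordinate residuals. It reduces the gradient of the Moreau envelope to \(\ve\) in \(\widetilde{\mathcal O}((n/s+m)(\ell+\rho)\ve^{-2})\) block iterations, and it converges linearly under an error bound. The size and the motion of the outliers do not enter these global rates, even through a logarithm. For smooth problems, we show that Gaussian subspaces of dimension \(\mathcal O(m)\) suffice, with a rate governed by the pointwise sum of the remaining eigenvalues. This extends the spectral-tail rate of sketch-and-project from quadratics to all weakly convex \(C^2\) functions. Finally, we show that no such result holds for fixed or top-\(s\) coordinate sampling, and that the dependence on \(\rho\) cannot be removed.
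\end{abstract}

\noindent\textbf{Keywords:} stochastic block-coordinate method, nonconvex composite optimization, Hessian spectrum, adaptive sampling

\noindent\textbf{MSC Classification:} 65K05, 90C06, 90C26, 90C60

\section{Introduction}\label{sec:intro}

In this paper, we consider the composite problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\varphi(x):=f(x)+g(x),\qquad g(x)=\sum_{i=1}^n\psi_i(x_i),
\end{equation}
where \(f\) is smooth and possibly nonconvex, and each \(\psi_i\) is convex. The rates of randomized coordinate gradient methods for Problem~\eqref{eq:prob} depend on blockwise Lipschitz constants of \(\nabla f\)~\cite{N12,RT14}. Block Newton methods pay for a harder subproblem so that a few directions of very large curvature no longer limit the step. We ask whether this benefit can be proved globally when these directions change with \(x\).

Zhu and Qian~\cite{ZQ24} analyzed a stochastic block-coordinate proximal Newton method for Problem~\eqref{eq:prob}; see also~\cite{LW20}. Their blocks are either drawn from a fixed distribution or required to carry a fixed share of the residual \(\cG(x)=x-{\rm prox}_g(x-\nabla f(x))\), their example being the top-\(s\) Gauss--Southwell rule. Their global bounds grow polynomially with the Lipschitz constant \(L_g\) of \(\nabla f\), and so do not improve on those of first-order methods. Their superlinear rate for convex problems uses the residual condition at the next iterate, where the top-\(s\) rule does not guarantee it.

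The largest eigenvalues are known to be harmless in two situations. In the first, the problem is smooth and convex and one fixed matrix bounds all the Hessians. Volume sampling then gives rates that depend only on the tail of the spectrum of this matrix~\cite{RK20,MDK20}, and sketching gives similar rates for linear systems~\cite{DR24,DNRY25}. The bound of Qu et al.~\cite{QRTF16} for composite problems is weaker than their bound for smooth ones and does not discard outliers. In the second situation, the Hessian varies slowly. The subspace Newton methods in~\cite{GKLP19,HDNR20} rely on relative smoothness or on a Lipschitz Hessian. Doikov et al.~\cite{DSJ24} cut off the top eigenvalues at each point with a full-space preconditioner, and their nonconvex bound involves the Lipschitz constant of the Hessian.

We need neither a fixed matrix nor slow variation. Let \(\lambda_j(A)\) be the \(j\)-th largest eigenvalue of a symmetric matrix \(A\), with \(\lambda_j(A)=-\infty\) if \(j\) exceeds its order. Let \(A_S\) be the principal submatrix indexed by \(S\subseteq[n]:=\{1,\dots,n\}\), and let \(s\) be the block size.

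\begin{assumption}\label{as:main}
\begin{itemize}
\item[(i)] \(f\in C^2(\R^n)\), each \(\psi_i:\R\to(-\infty,+\infty]\) is proper, closed and convex, and \(\varphi_*:=\inf\varphi>-\infty\).
\item[(ii)] There is \(\rho\geq0\) such that \(\nabla^2f(x)\succeq-\rho I\) for all \(x\).
\item[(iii)] There are an integer \(m\geq1\) and constants \(0\leq\ell_s\leq\ell\) such that
\[
\lambda_{m+1}(\nabla^2f(x))\leq\ell,\qquad \lambda_{m+1}(\nabla^2f(x)_S)\leq\ell_s,\qquad\forall x\in\R^n,\ \forall\,|S|\leq s.
\]
\end{itemize}
\end{assumption}

By eigenvalue interlacing, one may always take \(\ell_s=\ell\). For example, let \(f=f_0+h\circ c\), where \(h:\R^m\to\R\) is convex and \(c:\R^n\to\R^m\) is nonlinear. If \(\|\nabla^2f_0+\sum_j\partial_jh(c)\nabla^2c_j\|\leq b\) everywhere, then (ii) and (iii) hold with \(\rho=\ell=b\), whatever the curvature of \(h\). This class contains smoothed exact penalties for \(m\) nonlinear constraints and smoothed maxima of \(m\) functions. A simple member is
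\[
f(x)=M^{-1}\log\bigl(1+\exp(M(\|x\|^2-1))\bigr),
\]
for which \(m=1\), \(\rho=0\) and \(\ell=2\). Here \(\ip{\nabla^2f(x)x}{x}>M\) on the whole unit sphere. Hence every fixed matrix that bounds the Hessians has \emph{all} its eigenvalues above \(M\), and a fixed low-rank correction gains nothing. Our methods do not require a representation of \(f\) in this or any other form.

\medskip
\noindent\textbf{Contribution.} Define
\begin{equation}\label{eq:Lbar}
\bar L:=\frac ns(\ell_s+\rho)+m(\ell+\rho).
\end{equation}
i) For \(s\geq Cm^2\log^2n\), with \(C\) an absolute constant, we give a block-coordinate method that reaches \(\ve\)-stationarity, measured by the Moreau envelope, in \(\mathcal O(\bar L(\varphi(x^0)-\varphi_*)\ve^{-2}\log^3n)\) block iterations. Under a Polyak--\L ojasiewicz error bound with constant \(\mu\), it needs \(\widetilde{\mathcal O}((n/s+m+\bar L/\mu)\log(1/\ve))\) block iterations (Theorem~\ref{th:global}). To our knowledge, these are the first global rates for a block method that discard the outliers pointwise with no control on the variation of the Hessian. ii) When \(g\equiv0\), minimization over Gaussian subspaces of dimension \(s\geq Cm\) has analogous rates, without logarithms and with \(\bar L\) replaced by \(s^{-1}(n\rho+\sup_x\sum_{j>m}\max\{\lambda_j(\nabla^2f(x)),0\})\) (Theorem~\ref{th:gauss}). iii) We show that i) fails for fixed sampling, for top-\(s\) sampling and for \(s<m\), and that even one negative outlier cannot be discarded (Propositions~\ref{prop:rules} and~\ref{prop:negative}).

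Our sampling rule adapts Clarkson's reweighting algorithm for linear programming~\cite{C95}, which also uses samples of size quadratic in the dimension, and includes a fixed-share step~\cite{HW98}. Clarkson's analysis rests on a small basis that determines the solution. Here the solution may be dense, and there is no fixed low-dimensional space to work in. The substitute is Lemma~\ref{lem:round}, a nonlinear version of the rounding argument of Beck and Fiala~\cite{BF81}, which turns the pointwise eigenvalue bound into global combinatorial information about the gradients. We combine it with a counting lemma of Alon et al.~\cite{AHHM21}, applied scale by scale in the spirit of~\cite{SST10}.

\medskip
\noindent\textbf{Notation and facts.} \(\|\cdot\|\) is the Euclidean or spectral norm, \(\|\cdot\|_1\) is the \(\ell_1\) norm, and \(a\circ b\) is the entrywise product of two vectors. For \(a\in\R^n\) and \(B\subseteq[n]\), we write \(a(B)=\sum_{i\in B}a_i\), and \(a_{[B]}\) is the vector that equals \(a\) on \(B\) and vanishes elsewhere. We write \(\partial\varphi=\nabla f+\partial g\). The symbol \(\widetilde{\mathcal O}\) hides powers of \(\log n\) only.

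Given \(x\in{\rm dom}\,g\) and \(\eta>0\), define
\begin{equation}\label{eq:Fchi}
F(u)=f(x+u)-f(x)+\frac\rho2\|u\|^2,\qquad \chi_i(z)=\psi_i(x_i+z)-\psi_i(x_i)+\frac\eta2z^2,
\end{equation}
and
\[
P(u)=F(u)+\sum_{i=1}^n\chi_i(u_i)=\varphi(x+u)-\varphi(x)+\frac{\rho+\eta}2\|u\|^2.
\]
Then \(F\) is convex and \(P\) is \(\eta\)-strongly convex. We set
\[
d=\argmin_uP(u),\qquad \Delta=\Delta(x)=-P(d)\geq0,\qquad \cM(x)=-(\rho+\eta)d.
\]
Thus \(\Delta\) is the decrease certified by an exact proximal point step in all \(n\) variables. The vector \(\cM(x)\) is the gradient of the Moreau envelope, the usual measure of stationarity when \(\nabla f\) has no Lipschitz constant~\cite{DD19}. The error bound that we use is
\begin{equation}\label{eq:PL}
{\rm dist}^2(0,\partial\varphi(y))\geq2\mu(\varphi(y)-\varphi_*)\quad\text{whenever }\varphi(y)\leq\varphi(x^0).
\end{equation}

\begin{proposition}\label{prop:facts}
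Suppose Assumption~\ref{as:main} (i) and (ii) hold and \(\eta\geq\rho\). Then
\begin{itemize}
\item[(i)] \(\|d\|^2\leq2\Delta/\eta\), \(\cM(x)\in\partial\varphi(x+d)\), and \(\|\cM(x)\|^2\leq8\eta\Delta\);
\item[(ii)] if~\eqref{eq:PL} holds and \(\varphi(x)\leq\varphi(x^0)\), then \(\varphi(x)-\varphi_*\leq(3+4\eta/\mu)\Delta\).
\end{itemize}
\end{proposition}
\begin{proof}
Statement (i) follows from strong convexity, the optimality of \(d\), and \(\rho+\eta\leq2\eta\). For (ii), we have \(\varphi(x)-\varphi(x+d)=\Delta+\frac{\rho+\eta}2\|d\|^2\in[0,3\Delta]\). By (i) and~\eqref{eq:PL}, \(\varphi(x+d)-\varphi_*\leq4\eta\Delta/\mu\).
\end{proof}

Let \(D(u,u')=F(u)-F(u')-\ip{\nabla F(u')}{u-u'}\geq0\). Convexity of \(F\) at \(u'\) can be written as
\begin{equation}\label{eq:tangent}
F(u+v)-F(u)\geq\ip{\nabla F(u')}{v}-D(u,u'),\qquad\forall u,u',v\in\R^n.
\end{equation}
We measure the residual of coordinate \(i\) by
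\[
\gamma_i(y)=\max_{z\in\R}\{-yz-\chi_i(z)\},\qquad y\in\R,
\]
which costs one proximal evaluation of \(\psi_i\). Since \(\chi_i\) is closed and \(\eta\)-strongly convex with \(\chi_i(0)=0\), the function \(\gamma_i\) is convex, has infimum \(0\), and has a \(1/\eta\)-Lipschitz derivative. Hence \((\gamma_i')^2\leq2\gamma_i/\eta\), and \(\sqrt{\gamma_i}\) is \((2\eta)^{-1/2}\)-Lipschitz continuous.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:method} presents the block-coordinate method and its global analysis. Section~\ref{sec:smooth} treats the case \(g\equiv0\). Section~\ref{sec:examples} contains the lower-bound examples, and Section~\ref{sec:conclusions} concludes.

\section{The Reweighted Block-coordinate Method}\label{sec:method}

Throughout this section, Assumption~\ref{as:main} holds. We use the parameters
\begin{equation}\label{eq:param}
\Lambda=\lceil\log_2(16n)\rceil,\quad \beta=\frac1{2^{11}m},\quad T=\frac\Lambda\beta,\quad N=4\Lambda\max\Bigl\{\frac1\beta,\frac ns\Bigr\},\quad\alpha=\frac TN\leq\frac14,
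\end{equation}
and we require
\begin{equation}\label{eq:cond}
2^{18}m^2\Lambda^2\leq s\leq n,\qquad \eta>0,\qquad \eta N\geq2^{13}\Lambda^3\bar L.
\end{equation}
Since \(N\leq2^{13}\Lambda(m+n/s)\), these conditions imply \(\eta\geq\rho\). We have not tried to optimize the constants.

\subsection{The method}

One outer iteration consists of \(T\) block iterations. It fixes \(x=x^k\) in~\eqref{eq:Fchi} and builds displacements \(u^0=0,u^1,\dots,u^T\).

At block iteration \(t\), we have weights \(w^t\in\R^n\) with sum \(W^t\). We draw \(s\) indices independently from the distribution \(w^t/W^t\). Let \(\nu_i^t\) be the number of times that \(i\) is drawn, and set
\begin{equation}\label{eq:sample}
S_t=\{i:\nu_i^t>0\},\qquad p_i^t=sw_i^t/W^t,\qquad\omega_i^t=\nu_i^t/p_i^t.
\end{equation}
Over the vectors \(z\) supported on \(S_t\), we approximately solve the strongly convex problem
\begin{equation}\label{eq:sub}
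\min_z\ \frac{T+t}\alpha F(u_t(z))+\sum_{i\in S_t}\omega_i^t\chi_i(z_i),\qquad u_t(z):=\frac{(T+t-1)u^{t-1}+\alpha\,\omega^t\circ z}{T+t}.
\end{equation}
For an approximate solution \(z^t\), let \(u^t=u_t(z^t)\), \(y^t=\nabla F(u^t)\), \(\gamma_i^t=\gamma_i(y_i^t)\), and
\begin{equation}\label{eq:delta}
\delta_t=\frac{(T+t-1)D(u^{t-1},u^t)+D(0,u^t)}\alpha+\sum_{i\in S_t}\omega_i^t\gamma_i^t.
\end{equation}
Every term in~\eqref{eq:delta} is nonnegative. We accept \(z^t\) if it satisfies the computable criterion
\begin{equation}\label{eq:crit}
e_t:=\sum_{i\in S_t}\omega_i^t\bigl(\chi_i(z_i^t)+y_i^tz_i^t+\gamma_i^t\bigr)\leq\frac{\delta_t}2.
\end{equation}
The exact solution satisfies \(-y_i^t\in\partial\chi_i(z_i^t)\) for \(i\in S_t\), and therefore has \(e_t=0\). The method is stated in Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Reweighted block-coordinate method.}\label{alg:main}
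\begin{algorithmic}[1]
\Require \(x^0\in{\rm dom}\,g\) and parameters satisfying~\eqref{eq:param} and~\eqref{eq:cond}.
\For{\(k=0,1,\dots\)}
\State define \(F\), \(\chi_i\) and \(P\) at \(x=x^k\); set \(u^0=0\) and \(w^1=(1,\dots,1)\);
\For{\(t=1,\dots,T\)}
\State draw \(S_t\) and \(\omega^t\) as in~\eqref{eq:sample};
\State solve~\eqref{eq:sub} until~\eqref{eq:crit} holds, and set \(u^t=u_t(z^t)\);
\State order \([n]\) by decreasing \(\gamma_i^t/w_i^t\);
\State let \(V_t\) be the longest initial segment with \(w^t(V_t)\leq\beta W^t\);
\State set \(w_i^{t+1}=(1-2\beta)(1+\mathbf 1\{i\in V_t\})w_i^t+2\beta\) for all \(i\);
\EndFor
\State set \(x^{k+1}=x^k+u^T\) if \(P(u^T)\leq0\), and \(x^{k+1}=x^k\) otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
A block iteration changes at most \(s\) entries of the rescaled vector \((T+t)u^t\). Like the top-\(s\) rule, it evaluates one full gradient and ranks the residuals. However, the ranking selects the coordinates whose probabilities are raised, not those that are updated. If \(f\) is quadratic, \eqref{eq:sub} is a block proximal Newton subproblem. Otherwise it retains \(f\) itself on the block, unlike the subproblem in~\cite{ZQ24}, because Assumption~\ref{as:main} gives no region in which a quadratic model is accurate. Our bounds count these convex subproblems in at most \(s\) variables. They do not bound the work spent on each one.
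\end{remark}

\subsection{Properties of Algorithm~\ref{alg:main}}

In this subsection and the next, we fix an outer iteration and condition on \(x=x^k\). We begin with the weights.

\begin{lemma}\label{lem:weights}
We have \(p_i^t\geq s/(2n)\) for all \(i\) and \(t\). Each index belongs to at most \(5\beta T\) of the sets \(V_1,\dots,V_T\).
\end{lemma}
\begin{proof}
By induction, \(w_i^t\geq1\). Also \(W^{t+1}\leq(1-2\beta)(1+\beta)W^t+2\beta n\leq(1-\beta)W^t+2\beta n\), so \(W^t\leq2n\). This gives the first claim. If \(i\) belongs to \(q\) of the sets, then \(2n\geq w_i^{T+1}\geq2^q(1-2\beta)^T\geq2^{q-4\beta T}\). Hence \(q\leq\Lambda+4\beta T=5\beta T\).
\end{proof}

Next, we show that \(\delta_t\) measures the progress of block iteration \(t\).

\begin{lemma}\label{lem:descent}
With probability at least \(15/16\),
\[
P(u^t)\leq-\frac{\alpha}{2(T+t)}\sum_{j=1}^t\delta_j,\qquad t=1,\dots,T.
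\]
\end{lemma}
\begin{proof}
Let \(\Phi_t=\frac{T+t}\alpha F(u^t)+\sum_{j\leq t}\sum_i\omega_i^j\chi_i(z_i^j)\), so that \(\Phi_0=0\). With \(b=T+t\), we have \(\alpha\,\omega^t\circ z^t=bu^t-(b-1)u^{t-1}\). Therefore
\[
(b-1)D(u^{t-1},u^t)+D(0,u^t)=(b-1)F(u^{t-1})-bF(u^t)+\alpha\ip{y^t}{\omega^t\circ z^t}.
\]
Together with~\eqref{eq:delta} and~\eqref{eq:crit}, this yields \(\Phi_{t-1}-\Phi_t=\delta_t-e_t\geq\delta_t/2\).

Suppose that \(\Omega_i:=\sum_{t=1}^T\omega_i^t\leq N\) for all \(i\). Then \(u_i^t=\frac\alpha{T+t}\sum_{j\leq t}\omega_i^jz_i^j\) is a convex combination of \(0,z_i^1,\dots,z_i^t\). Since \(\chi_i\) is convex and \(\chi_i(0)=0\), we obtain \(P(u^t)\leq\frac\alpha{T+t}\Phi_t\), which gives the stated inequality.

It remains to bound \(\PP(\Omega_i>N)\). Let \(R=2n/s\). Each of the \(sT\) draws adds to \(\Omega_i\) an amount in \([0,R]\) with conditional mean \(1/s\). As \(2^v\leq1+v\) on \([0,1]\), we get \(\E[2^{\Omega_i/R}]\leq\exp(T/R)\leq2^{N/(2R)}\), where we used \(T\leq N/4\). By Markov's inequality, \(\PP(\Omega_i>N)\leq2^{-N/(2R)}\leq2^{-\Lambda}\leq1/(16n)\). A union bound over \(i\) completes the proof.
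\end{proof}

The eigenvalue bounds enter the analysis only through the following lemma.

\begin{lemma}\label{lem:round}
Let \(S\subseteq[n]\) and \(\kappa>0\) satisfy \(\lambda_{m+1}(\nabla^2F(u)_S)<\kappa\) for all \(u\). Let \(v_1,\dots,v_q\) be nonzero vectors with disjoint supports contained in \(S\), and write \(v(\theta)=\sum_j\theta_jv_j\). For every \(u\in\R^n\) and \(c\in\R^q\), the inequality
\begin{equation}\label{eq:round}
F(u+v(\theta))-F(u)+\ip c\theta\leq\frac\kappa2\|v(\theta)\|^2
\end{equation}
has
\begin{itemize}
\item[(i)] a solution \(\theta\in[-1,1]^q\) with at most \(m\) entries in \((-1,1)\);
\item[(ii)] a solution \(\theta\in[-1,1]^q\) with \(\sum_j\theta_j=0\) and at most \(m+1\) entries in \((-1,1)\).
\end{itemize}
\end{lemma}
\begin{proof}
Let \(\theta\) minimize the left side of~\eqref{eq:round} minus the right side. The minimum is taken over the cube in case (i), and over its section \(\sum_j\theta_j=0\) in case (ii). The difference vanishes at the origin, so \(\theta\) satisfies~\eqref{eq:round}.

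Let \(J=\{j:|\theta_j|<1\}\). Let \(Z\) be the space of vectors in \(\R^q\) supported on \(J\), with zero sum in case (ii). Small moves from \(\theta\) along \(Z\) are feasible. The second-order necessary condition gives
\[
\ip{\nabla^2F(u+v(\theta))\,v(\zeta)}{v(\zeta)}\geq\kappa\|v(\zeta)\|^2,\qquad\forall\zeta\in Z.
\]
The map \(\zeta\mapsto v(\zeta)\) is injective, and its values are supported on \(S\). By the Courant--Fischer theorem, \(\dim Z\leq m\). Finally, \(\dim Z=|J|\) in case (i) and \(\dim Z\geq|J|-1\) in case (ii).
\end{proof}

The proof examines the Hessian at a single point, which is why the motion of the outliers plays no role. By~\eqref{eq:Lbar}, \eqref{eq:param} and~\eqref{eq:cond}, the positive numbers
\begin{equation}\label{eq:kappa}
\kappa_s=\frac{\eta Ns}{2^{12}n\Lambda^3},\qquad\kappa_{\rm all}=\frac\eta{16\alpha}=\frac{\eta N}{2^{15}m\Lambda}
\end{equation}
satisfy \(\kappa_s\geq2(\ell_s+\rho)\) and \(\kappa_{\rm all}\geq2(\ell+\rho)\). Thus Lemma~\ref{lem:round} applies with \(\kappa=\kappa_s\) when \(|S|\leq s\), and with \(\kappa=\kappa_{\rm all}\) when \(S=[n]\).

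\subsection{Decrease of the objective value}

We now show that most of the \(\delta_t\) are of order at least \(\Delta\). First, a small \(\delta_t\) forces the residuals outside \(V_t\) to be small. Second, this cannot happen often, because no coordinate lies in many of the sets \(V_t\).

A \emph{partial labeling} of a finite set \(X\) is a map \(X\to\{0,1,*\}\). A \emph{completion} replaces each \(*\) by \(0\) or \(1\). A family of partial labelings \emph{shatters} \(X'\subseteq X\) if every map \(X'\to\{0,1\}\) is the restriction of one of its members. The next lemma is due to Alon et al.~\cite{AHHM21}. We recall their argument in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
Let \(|X|+1\leq2^\Lambda\), and let \(\mathcal H\) be a nonempty family of partial labelings of \(X\) that shatters no set with more than \(K\) elements. Then some family of at most \(2^{K\Lambda^2}\) maps \(X\to\{0,1\}\) contains a completion of every member of \(\mathcal H\).
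\end{lemma}

\begin{lemma}\label{lem:sampling}
Suppose \(\Delta>0\), and let \(\tau_0=\Delta/(\beta s)\). With probability at least \(15/16\), every \(t\leq T\) with \(\delta_t\leq\Delta\) satisfies
\begin{equation}\label{eq:trunc}
\sum_{i=1}^n\min\{\gamma_i^t,\tau_0p_i^t\}\leq16\delta_t+\frac\Delta8.
\end{equation}
\end{lemma}
\begin{proof}
Fix \(t\), condition on the first \(t-1\) block iterations, and drop the superscript of \(p^t\), \(\nu^t\) and \(\omega^t\). The set
\[
Y=\{\nabla F(u):D(u^{t-1},u)\leq\Delta/N\}
\]
is then fixed. By~\eqref{eq:delta}, \(\delta_t\leq\Delta\) implies \(y^t\in Y\). For \(y\in Y\) and \(\tau>0\), let \(H(y,\tau)=\{i:\gamma_i(y_i)>\tau p_i\}\).

\emph{Step 1: a bound on shattered sets.} Fix \(\tau>\Delta/(32s)\), and define
\[
r=\Bigl(\frac{\eta\tau s}{16n}\Bigr)^{1/2},\qquad K(\tau)=m+\frac\Delta{128\Lambda^3\tau}\leq s-1.
\]
The set \(I_i=\{v\in\R:\gamma_i(v)\leq\tau p_i/4\}\) is a nonempty closed interval. If \(\gamma_i(v)>\tau p_i\), the Lipschitz continuity of \(\sqrt{\gamma_i}\) and Lemma~\ref{lem:weights} give
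\begin{equation}\label{eq:margin}
{\rm dist}(v,I_i)\geq\sqrt{\eta\tau p_i/2}\geq2r.
\end{equation}
Let \(X\) consist of the pairs \((i,\sigma)\in[n]\times\{-1,1\}\) for which \(b_{i,\sigma}:=\sup_{v\in I_i}\sigma v\) is finite. Each \(y\in Y\) defines a partial labeling of \(X\). The label of \((i,\sigma)\) is \(0\) if \(\sigma y_i\leq b_{i,\sigma}\), is \(1\) if \(\sigma y_i\geq b_{i,\sigma}+2r\), and is \(*\) otherwise.

Suppose these labelings shatter \(q\leq s\) pairs \((i_j,\sigma_j)\), and write \(b_j=b_{i_j,\sigma_j}\). The indices \(i_j\) are distinct, since \((i,1)\) and \((i,-1)\) cannot both have label \(1\). Let \(\mathbf e_i\) denote the \(i\)-th unit vector. We apply Lemma~\ref{lem:round} (i) with
\[
\kappa=\kappa_s,\qquad u=u^{t-1},\qquad v_j=\frac r{\kappa_s}\sigma_j\mathbf e_{i_j},\qquad c_j=-\frac r{\kappa_s}(b_j+r).
\]
For the resulting \(\theta\), choose \(y\in Y\) that gives the \(j\)-th pair label \(1\) if \(\theta_j\geq0\) and label \(0\) otherwise. Then \(\theta_j(\sigma_jy_{i_j}-b_j-r)\geq r|\theta_j|\) for all \(j\). By~\eqref{eq:tangent} and~\eqref{eq:round},
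\[
\frac{r^2}{\kappa_s}\|\theta\|_1-\frac\Delta N\leq\ip y{v(\theta)}+\ip c\theta-\frac\Delta N\leq\frac{r^2}{2\kappa_s}\|\theta\|^2\leq\frac{r^2}{2\kappa_s}\|\theta\|_1.
\]
Hence \(q-m\leq\|\theta\|_1\leq2\kappa_s\Delta/(Nr^2)\), which by~\eqref{eq:kappa} means \(q\leq K(\tau)\). Subsets of shattered sets are shattered and \(K(\tau)\leq s-1\), so no set with more than \(K(\tau)\) elements is shattered.

\emph{Step 2: uniform deviation at one scale.} We apply Lemma~\ref{lem:count}. To each completion we assign the set \(B\) of those \(i\) for which some pair \((i,\sigma)\) has label \(1\). This gives at most \(2^{K(\tau)\Lambda^2}\) sets. By~\eqref{eq:margin}, for every \(y\in Y\) one of them satisfies
\[
H(y,\tau)\subseteq B\subseteq H(y,\tau/4).
\]
For a fixed \(B\), the count \(\nu(B)\) is binomial with mean \(p(B)\), and so \(\E[2^{-\nu(B)}]=(1-p(B)/(2s))^s\leq2^{-p(B)/2}\). By Markov's inequality,
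\[
\PP\bigl(p(B)>2\nu(B)+4K(\tau)\Lambda^2\bigr)\leq2^{-2K(\tau)\Lambda^2}.
\]
Since \(K(\tau)\geq1\), a union bound shows that with probability at least \(1-2^{-\Lambda^2}\),
\begin{equation}\label{eq:scale}
p(H(y,\tau))\leq2\nu(H(y,\tau/4))+4K(\tau)\Lambda^2,\qquad\forall y\in Y.
\end{equation}

\emph{Step 3: summing over scales.} Let \(\tau_j=2^{-j}\tau_0\), and let \(J\) be the first index with \(\tau_J\leq\Delta/(16s)\). Then \(\tau_J>\Delta/(32s)\). Also \(2^J<32/\beta\leq n\), so \(J\leq\Lambda\). For every \(v\geq0\),
\[
\min\{v,\tau_0\}\leq\tau_J+\sum_{j=1}^J\tau_j\mathbf 1\{v>\tau_j\},\qquad\sum_{j=1}^J\tau_j\mathbf 1\{v>\tau_j/4\}\leq8v.
\]
Suppose that \(y^t\in Y\) and that~\eqref{eq:scale} holds for \(\tau_1,\dots,\tau_J\). Using the two inequalities with \(v=\gamma_i^t/p_i\), we obtain
\begin{align*}
\sum_i\min\{\gamma_i^t,\tau_0p_i\}&\leq s\tau_J+\sum_{j=1}^J\tau_j\,p(H(y^t,\tau_j))\\
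&\leq\frac\Delta{16}+16\sum_i\omega_i\gamma_i^t+4\Lambda^2m\tau_0+\frac{J\Delta}{32\Lambda}.
\end{align*}
By~\eqref{eq:cond}, \(4\Lambda^2m\tau_0=2^{13}m^2\Lambda^2\Delta/s\leq\Delta/32\), and~\eqref{eq:trunc} follows. Over all \(t\) and \(j\), the probability that~\eqref{eq:scale} ever fails is at most \(T\Lambda2^{-\Lambda^2}\). This is at most \(1/16\) because \(T\leq n\leq2^\Lambda\) and \(\Lambda\geq4\).
\end{proof}

\begin{lemma}\label{lem:slow}
On the event in Lemma~\ref{lem:sampling}, fewer than \(T/2\) block iterations have \(\delta_t\leq\Delta/128\).
\end{lemma}
\begin{proof}
Let \(\mathcal T\) be the set of such iterations, and suppose that \(|\mathcal T|\geq T/2\).

Fix \(t\in\mathcal T\). The left side of~\eqref{eq:trunc} is at most \(\Delta/4\). Hence the set \(H=\{i:\gamma_i^t>\tau_0p_i^t\}\) satisfies \(p^t(H)\leq\beta s/4\), that is, \(w^t(H)\leq\beta W^t/4\). As \(H\) is an initial segment of the order used in Algorithm~\ref{alg:main}, we have \(H\subseteq V_t\). Therefore
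\begin{equation}\label{eq:outside}
\sum_{i\notin V_t}\gamma_i^t\leq\frac\Delta4.
\end{equation}
Define \(a^t\in\R^n\) by \(a_i^t=-y_i^td_i-\chi_i(d_i)\), so that \(a_i^t\leq\gamma_i^t\). By~\eqref{eq:tangent} and~\eqref{eq:delta},
\begin{equation}\label{eq:minorant}
F(v)\geq\ip{y^t}v-\alpha\delta_t,\qquad\forall v\in\R^n.
\end{equation}
Taking \(v=d\), we get
\[
\|a^t\|_1\geq\sum_ia_i^t=\Delta+F(d)-\ip{y^t}d\geq\frac\Delta2.
\]
The positive entries of \(a^t\) thus sum to at least \(\frac12\|a^t\|_1+\frac\Delta4\). By~\eqref{eq:outside}, the set \(U_t=\{i\in V_t:a_i^t>0\}\) satisfies \(a^t(U_t)\geq\frac12\|a^t\|_1\).

Next, we select iterations whose sets \(U_t\) hardly interact. Let \(q=2m+3\). Draw \(t_1,\dots,t_{2q}\) independently and uniformly from \(\mathcal T\), and let \(O_j=\bigcup_{l\neq j}U_{t_l}\). The set \(O_j\) is independent of \(t_j\). By Lemma~\ref{lem:weights}, it contains any given index with probability at most \(2q\cdot10\beta\leq100m\beta<1/16\). By Markov's inequality, the bound
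\[
\sum_{i\in O_j}|a_i^{t_j}|\leq\frac18\|a^{t_j}\|_1
\]
holds with probability at least \(1/2\). So for some outcome it holds for \(q\) values of \(j\), which we renumber as \(1,\dots,q\). The sets \(B_j=U_{t_j}\setminus O_j\), \(j\leq q\), are disjoint and satisfy
\begin{equation}\label{eq:dominant}
a^{t_j}(B_j)\geq\frac38\|a^{t_j}\|_1,\qquad\sum_{l\leq q,\,l\neq j}|a^{t_j}(B_l)|\leq\frac18\|a^{t_j}\|_1.
\end{equation}

We apply Lemma~\ref{lem:round} (ii) with
\[
\kappa=\kappa_{\rm all},\qquad u=0,\qquad v_j=\alpha d_{[B_j]},\qquad c_j=\alpha\sum_{i\in B_j}\chi_i(d_i).
\]
Each \(v_j\) is nonzero by~\eqref{eq:dominant}, since \(d_i=0\) implies \(a_i^t=0\). By Proposition~\ref{prop:facts} (i), the resulting \(\theta\) satisfies
\[
F(v(\theta))+\ip c\theta\leq\frac{\kappa_{\rm all}}2\alpha^2\|d\|^2\leq\frac{\alpha\Delta}{16}.
\]
Some \(\theta_j\) equals \(-1\). Otherwise at least \(m+2\) of the \(2m+3\) entries would equal \(1\), and the sum of the entries would be positive. For this \(j\) and \(t=t_j\), \eqref{eq:minorant} and~\eqref{eq:dominant} give
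\[
F(v(\theta))+\ip c\theta\geq-\alpha\sum_{l=1}^q\theta_la^t(B_l)-\alpha\delta_t\geq\frac\alpha4\|a^t\|_1-\alpha\delta_t\geq\frac{\alpha\Delta}8-\frac{\alpha\Delta}{128}.
\]
The last two displays contradict each other.
\end{proof}

\begin{theorem}\label{th:decrease}
Suppose Assumption~\ref{as:main} and~\eqref{eq:cond} hold. Then Algorithm~\ref{alg:main} always satisfies \(\varphi(x^{k+1})\leq\varphi(x^k)\). Conditionally on the previous outer iterations, with probability at least \(7/8\),
\[
\varphi(x^{k+1})\leq\varphi(x^k)-2^{-10}\alpha\Delta(x^k).
\]
\end{theorem}
\begin{proof}
Monotonicity follows from the acceptance test and \(\varphi(x+u)-\varphi(x)\leq P(u)\). It also settles the case \(\Delta=0\). If \(\Delta>0\), the events in Lemmas~\ref{lem:descent} and~\ref{lem:sampling} both occur with probability at least \(7/8\). In that case, Lemma~\ref{lem:slow} yields
\[
P(u^T)\leq-\frac\alpha{4T}\cdot\frac T2\cdot\frac\Delta{128}=-2^{-10}\alpha\Delta.\qedhere
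\]
\end{proof}

\subsection{Global convergence of Algorithm~\ref{alg:main}}

We can now state the main result. Note that \(K\) outer iterations consist of \(KT\) block iterations.

\begin{theorem}\label{th:global}
Suppose Assumption~\ref{as:main} and~\eqref{eq:cond} hold. Let \(\{x^k\}\) be generated by Algorithm~\ref{alg:main}.
\begin{itemize}
\item[(i)] Almost surely, \(\cM(x^k)\to0\) and every cluster point of \(\{x^k\}\) is stationary. Moreover,
\[
\min_{0\leq k<K}\E\|\cM(x^k)\|^2\leq\frac{2^{14}\eta N(\varphi(x^0)-\varphi_*)}{KT}.
\]
\item[(ii)] If~\eqref{eq:PL} holds, then
\[
\E[\varphi(x^K)]-\varphi_*\leq\exp\Bigl(-\frac{2^{-11}KT}{3N+4\eta N/\mu}\Bigr)(\varphi(x^0)-\varphi_*).
\]
\end{itemize}
Here \(N=\mathcal O((n/s+m)\log n)\). If \(\bar L>0\), one may take \(\eta N=2^{13}\Lambda^3\bar L=\mathcal O(\bar L\log^3n)\). If \(\bar L=0\), every \(\eta>0\) is admissible.
\end{theorem}
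\begin{proof}
By Theorem~\ref{th:decrease},
\begin{equation}\label{eq:expected}
\E[\varphi(x^{k+1})]\leq\E[\varphi(x^k)]-2^{-11}\frac TN\E[\Delta(x^k)].
\end{equation}
(i) Summing over \(k\) gives \(\sum_k\E[\Delta(x^k)]\leq2^{11}(N/T)(\varphi(x^0)-\varphi_*)\). The stated bound follows from Proposition~\ref{prop:facts} (i). Also \(\sum_k\Delta(x^k)<\infty\) almost surely, so \(\cM(x^k)\to0\) and the proximal steps \(d^k\) at \(x^k\) tend to zero. Since \(\cM(x^k)\in\partial\varphi(x^k+d^k)\) and the graph of \(\partial\varphi\) is closed, every cluster point is stationary.

(ii) Insert Proposition~\ref{prop:facts} (ii) into~\eqref{eq:expected} and iterate.
\end{proof}

\begin{remark}
The \(1/K\) rate in (i) has the form of the global rate in~\cite{ZQ24}, but \(L_g\) no longer appears and may be infinite. When \(n\geq ms\), the constant is \(\widetilde{\mathcal O}((n/s)(\ell+\rho))\). Up to logarithms, this is what a coordinate gradient method would achieve if the outliers were absent. The two residuals are related by \(\|\cG(x+d)\|\leq\|\cM(x)\|\), which follows from Proposition~\ref{prop:facts} (i) and the nonexpansiveness of \({\rm prox}_g\).
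\end{remark}

\section{The Subspace Method When \texorpdfstring{\(g\equiv0\)}{g=0}}\label{sec:smooth}

Without a separable term, the coordinate axes have no special role and we may use Gaussian subspaces. No reweighting or full gradient is then needed, the subspace dimension is linear in \(m\), and the remaining eigenvalues enter through their sum. In this section, we replace Assumption~\ref{as:main} (iii) by the condition that, for some \(m\geq1\) and \(\Gamma>0\),
\begin{equation}\label{eq:tail}
n\rho+\sum_{j=m+1}^n\max\{\lambda_j(\nabla^2f(x)),0\}\leq\Gamma,\qquad\forall x\in\R^n.
\end{equation}

\begin{algorithm}[ht]
\caption{Gaussian subspace method.}\label{alg:gauss}
\begin{algorithmic}[1]
\Require \(x^0\in\R^n\), \(s\), \(\rho\) and \(\Gamma\).
\For{\(k=0,1,\dots\)}
\State define \(F\) at \(x=x^k\), and draw \(A\in\R^{n\times s}\) with independent standard normal entries;
\State compute \(z^k=\argmin_{z\in\R^s}\{F(Az)+\frac\Gamma2\|z\|^2\}\), and set \(x^{k+1}=x^k+Az^k\).
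\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Properties of Algorithm~\ref{alg:gauss}}

Let \(\xi\in\R^n\) and \(h\in\R^s\) be independent standard normal vectors. We use Gordon's comparison theorem~\cite{G88} in the following form~\cite{TOH15}. For compact sets \(Y\subset\R^n\) and \(Z\subset\R^s\), a continuous function \(\phi\) on \(Y\), and \(c\in\R\),
\begin{equation}\label{eq:gordon}
\PP\Bigl(\min_{y\in Y}\max_{z\in Z}\{\ip y{Az}+\phi(y)\}<c\Bigr)\leq2\,\PP\Bigl(\min_{y\in Y}\max_{z\in Z}\{\|y\|\ip hz+\|z\|\ip\xi y+\phi(y)\}\leq c\Bigr).
\end{equation}

\begin{lemma}\label{lem:compare}
For all \(\sigma>0\) and \(c\in\R\),
\[
\PP\Bigl(\min_{\|z\|\leq\sigma}F(Az)>c\Bigr)\leq2\,\PP\Bigl(\min_{\|v\|\leq\sigma\|h\|}F(v+\sigma\xi)\geq c\Bigr).
\]
\end{lemma}
\begin{proof}
Let \(F_j\) be the maximum of the tangent planes of \(F\) at the first \(j\) points of a dense sequence in \(\R^n\). Its conjugate \(F_j^*\) is continuous on its domain \(Y_j\), which is a polytope. By the minimax theorem,
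\begin{align*}
-\min_{\|z\|\leq\sigma}F_j(Az)&=\min_{y\in Y_j}\max_{\|z\|=\sigma}\{\ip y{Az}+F_j^*(y)\},\\
-\min_{\|v\|\leq\sigma\|h\|}F_j(v-\sigma\xi)&=\min_{y\in Y_j}\{\sigma\|h\|\|y\|+\sigma\ip\xi y+F_j^*(y)\}.
\end{align*}
Apply~\eqref{eq:gordon} with \(Z=\{z:\|z\|=\sigma\}\) and threshold \(-c\). Since \(F_j\leq F\) and \(\xi\) is symmetric, this proves the claim with \(F_j\) in place of \(F\) on the left side. By Dini's theorem, \(F_j\) increases to \(F\) uniformly on compact sets, and we may let \(j\to\infty\).
\end{proof}

The next lemma says that a short correction repairs most of the effect of a Gaussian perturbation, however large the outliers are.

\begin{lemma}\label{lem:heat}
Suppose~\eqref{eq:tail} holds. For \(u\in\R^n\), let \(Q(v)=\min_w\{D(u+v+w,u)+\frac\eta2\|w\|^2\}\). Then
\[
\E[Q(\sigma\xi)]\leq\frac{\sigma^2}2(m\eta+\Gamma).
\]
\end{lemma}
\begin{proof}
By the implicit function theorem, the minimizer \(w(v)\) is continuously differentiable. Hence \(Q\in C^2\), and
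\[
\nabla^2Q(v)=\eta H(H+\eta I)^{-1},\qquad H=\nabla^2F(u+v+w(v)).
\]
The \(j\)-th eigenvalue of this matrix lies in \([0,\min\{\eta,\lambda_j(H)\}]\). So \(\nabla^2Q\) is bounded, and its trace is at most \(m\eta+\Gamma\). Gaussian integration by parts gives \(\frac{d}{dt}\E[Q(\sqrt t\,\xi)]=\frac12\E[{\rm tr}\,\nabla^2Q(\sqrt t\,\xi)]\) for \(t>0\). Integrate over \((0,\sigma^2)\) and use \(Q(0)=0\).
\end{proof}

\subsection{Global convergence of Algorithm~\ref{alg:gauss}}

\begin{theorem}\label{th:gauss}
Suppose \(g\equiv0\), Assumption~\ref{as:main} (i) and (ii) and~\eqref{eq:tail} hold, and \(2^{13}m\leq s\leq n\). Define \(\Delta\) and \(\cM\) with \(\eta=2^{13}\Gamma/s\). Let \(\{x^k\}\) be generated by Algorithm~\ref{alg:gauss}.
\begin{itemize}
\item[(i)] We always have \(f(x^{k+1})\leq f(x^k)\). With conditional probability at least \(1/2\), \(f(x^{k+1})\leq f(x^k)-\Delta(x^k)\).
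\item[(ii)] \(\displaystyle\min_{0\leq k<K}\E\|\cM(x^k)\|^2\leq\frac{2^{17}\Gamma(f(x^0)-\varphi_*)}{sK}\).
\item[(iii)] If~\eqref{eq:PL} holds, then \(\displaystyle\E[f(x^K)]-\varphi_*\leq\exp\Bigl(-\frac K{6+2^{16}\Gamma/(s\mu)}\Bigr)(f(x^0)-\varphi_*)\).
\end{itemize}
\end{theorem}
\begin{proof}
(i) The change \(f(x^{k+1})-f(x^k)\) is at most the optimal value of the subproblem, which is nonpositive. We may therefore assume that \(r:=\|d\|>0\). We have \(\nabla F(d)=-\eta d\) and \(-\Delta=F(d)+\eta r^2/2\).

Let \(\sigma^2=8r^2/s\), so that \(\sigma^2\Gamma=2^{-10}\eta r^2\). Since \(m\eta\leq\Gamma\), Lemma~\ref{lem:heat} with \(u=d\) gives \(\E[Q(\sigma\xi)]\leq2^{-10}\eta r^2\). By the inequalities of Markov and Chebyshev, the three bounds
\[
Q(\sigma\xi)\leq\frac{\eta r^2}{128},\qquad|\ip d{\sigma\xi}|\leq\frac{r^2}8,\qquad\|h\|^2\geq\frac s2
\]
hold together with probability at least \(1-\frac18-\frac{512}s-\frac8s\geq\frac34\). On this event, let \(w\) be the minimizer in the definition of \(Q(\sigma\xi)\). Then \(\|w\|\leq r/8\), so \(\|d+w\|\leq2r\leq\sigma\|h\|\). Moreover,
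\[
F(d+w+\sigma\xi)=F(d)-\eta\ip d{w+\sigma\xi}+D(d+w+\sigma\xi,d)<F(d)+\frac38\eta r^2.
\]
By Lemma~\ref{lem:compare}, with probability at least \(1/2\) there is \(z\) with \(\|z\|\leq\sigma\) and \(F(Az)\leq F(d)+\frac38\eta r^2\). As \(\frac\Gamma2\sigma^2\leq\frac18\eta r^2\), the optimal value of the subproblem is then at most \(-\Delta\).

(ii) and (iii). By (i), \(\E[f(x^{k+1})]\leq\E[f(x^k)]-\frac12\E[\Delta(x^k)]\). Also \(\eta\geq\rho\), because \(\Gamma\geq n\rho\) and \(s\leq n\). Both statements now follow from Proposition~\ref{prop:facts}, as in the proof of Theorem~\ref{th:global}.
\end{proof}

For a strongly convex quadratic with Hessian \(H\), statement (iii) gives \(\mathcal O((1+\sum_{j>m}\lambda_j(H)/(s\mu))\log(1/\ve))\) iterations. This is the type of rate known for Gaussian sketch-and-project~\cite{DR24}. Theorem~\ref{th:gauss} shows that it holds globally for every strongly convex \(C^2\) function, with the sum replaced by its supremum over \(x\).

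\section{Lower-bound Examples}\label{sec:examples}

We call \(\{x^t\}\) a \emph{block descent sequence} if \(\varphi(x^t)\leq\varphi(x^0)\) for all \(t\), and \(x^{t+1}\) differs from some point of \({\rm conv}\{x^0,\dots,x^t\}\) only on a set \(S_t\) of at most \(s\) coordinates. The algorithms in~\cite{ZQ24} generate such sequences. So does an outer iteration of Algorithm~\ref{alg:main}, on the event in Lemma~\ref{lem:descent}. In the examples below, \(x^0=0\), \(\varphi(x^0)=1\) and \(\varphi_*=0\).

\subsection{Sampling rules and block size}

Let \(m\) divide \(n\), and split \([n]\) into consecutive classes \(C_1,\dots,C_m\) of equal size. For \(M>0\), let
\[
f(x)=(x(C_1)-1)^2+M^2\sum_{j=2}^m(x(C_j)-x(C_1))^2.
\]
Assumption~\ref{as:main} (ii) and (iii) hold with \(\rho=\ell=0\) for every \(M\).

\begin{proposition}\label{prop:rules}
Every block descent sequence satisfies \(\varphi(x^t)>1/4\) for all \(t<M/4\) in each of the following cases:
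\begin{itemize}
\item[(i)] \(g\equiv0\) and \(s<m\);
\item[(ii)] \(g\equiv0\), \(m=2\), \(n\geq2s\), and \(S_t\) indexes the \(s\) largest entries of \(|\cG(x^t)|\), with ties broken by index.
\end{itemize}
Now let the sets \(S_t\) be drawn from a fixed distribution, which may depend on \(f\). Then there is a separable convex \(g\) such that, with probability at least \(1/2\), \(\varphi(x^t)>1/4\) for all \(t<\min\{M/4,(n/s)^m/2\}\).
\end{proposition}
\begin{proof}
The level set \(\{\varphi\leq1\}\) is convex, and \(|x(C_j)-x(C_1)|\leq1/M\) on it. A step that leaves some \(x(C_j)\) unchanged therefore increases \(x(C_1)\) by at most \(2/M\). After \(t<M/4\) such steps, \(x^t(C_1)<1/2\), and so \(\varphi(x^t)>1/4\).

In case (i), every block misses a class. In case (ii), \(\cG=\nabla f\) is constant on each class, so every block lies in a single class.

For the last claim, choose \(i_j\in C_j\) independently and uniformly. Let \(\psi_i\equiv0\) for \(i\in\{i_1,\dots,i_m\}\), and let \(\psi_i\) be the indicator function of \(\{0\}\) otherwise. A step can change every \(x(C_j)\) only if \(S_t\) contains all of \(i_1,\dots,i_m\). For a fixed \(S\) with \(|S|\leq s\), this has probability \(\prod_j(m|S\cap C_j|/n)\leq(s/n)^m\). Hence, for some choice of \(i_1,\dots,i_m\), each \(S_t\) contains them with probability at most \((s/n)^m\). A union bound over \(t\) completes the proof.
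\end{proof}

\subsection{A negative outlier}

Let \(\rho\geq2\), \(v=n^{-1/2}(1,\dots,1)\), and
\[
f(x)=(\ip vx-1)^2-\frac\rho2\ip vx^2,\qquad g(x)=\frac\rho2\|x\|^2.
\]
All eigenvalues of \(\nabla^2f\) are zero except one, which equals \(2-\rho\). The function \(\varphi\) is \(2\)-strongly convex.

\begin{proposition}\label{prop:negative}
If \(s\leq n/2\), every block descent sequence satisfies \(\varphi(x^t)>1/4\) for all \(t<\frac18\sqrt{n\rho/s}\).
\end{proposition}
\begin{proof}
Write \(x^\perp=x-\ip vxv\). Then \(\varphi(x)=(\ip vx-1)^2+\frac\rho2\|x^\perp\|^2\). A step \(u\) between two points of the level set has \(\|u^\perp\|^2\leq8/\rho\). If \(u\) has at most \(s\) nonzero entries, then \(\ip vu^2\leq\frac sn(\ip vu^2+\|u^\perp\|^2)\), and hence \(|\ip vu|\leq4\sqrt{s/(n\rho)}\). Thus \(\ip v{x^t}<1/2\) in the stated range.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

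We have shown that the number of block subproblems needed for nonconvex composite minimization can be bounded in terms of the pointwise Hessian spectrum with its \(m\) largest eigenvalues removed. The bound is global and places no restriction on the size or the motion of these eigenvalues. With a separable nonsmooth term, it is attained by learning the sampling probabilities, and neither fixed nor top-\(s\) sampling can attain it. Without that term, Gaussian subspaces of dimension \(\mathcal O(m)\) suffice.

Several questions remain. For coordinate blocks, we do not know whether the requirement \(s\geq Cm^2\log^2n\) can be brought close to the necessary \(s\geq m\) under Assumption~\ref{as:main}, or whether the term \(m\ell\) in~\eqref{eq:Lbar} is needed. Lemma~\ref{lem:sampling} uses that each \(\psi_i\) is univariate, so the group regularizers allowed in~\cite{ZQ24} are not covered. Finally, our constants are too large to serve as practical parameter choices, and we have not tested the methods numerically.

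\appendix
\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

\begin{proof}
For a family \(\mathcal F\) of partial labelings, let \({\rm sh}(\mathcal F)\) be the number of sets that it shatters. Then \({\rm sh}(\mathcal F)\geq1\) if \(\mathcal F\) is nonempty, and \({\rm sh}(\mathcal H)\leq(|X|+1)^K\leq2^{K\Lambda}\).

For \(x\in X\) and \(b\in\{0,1\}\), let \(\mathcal F_{x,b}\) consist of the members of \(\mathcal F\) with label \(b\) at \(x\). A set shattered by \(\mathcal F_{x,b}\) omits \(x\) and is shattered by \(\mathcal F\). If it is shattered by both subfamilies, then its union with \(\{x\}\) is also shattered by \(\mathcal F\). Hence
\[
{\rm sh}(\mathcal F)\geq{\rm sh}(\mathcal F_{x,0})+{\rm sh}(\mathcal F_{x,1}).
\]

Given \(\pi\in\mathcal H\), start with \(\mathcal F=\mathcal H\) and visit the points of \(X\) in a fixed order. At \(x\), let \(b\) maximize \({\rm sh}(\mathcal F_{x,b})\), taking \(b=0\) in case of a tie. If \(\pi(x)\in\{b,*\}\), output \(b\). Otherwise output \(1-b\), mark \(x\), and replace \(\mathcal F\) by \(\mathcal F_{x,1-b}\).

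The output is a completion of \(\pi\), and it is determined by the set of marked points. Each mark at least halves \({\rm sh}(\mathcal F)\), while \(\pi\) remains in \(\mathcal F\). So there are at most \(K\Lambda\) marks, and at most \((|X|+1)^{K\Lambda}\leq2^{K\Lambda^2}\) possible outputs.
\end{proof}

\end{document}
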